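# CONVERSES OF THE WEAK CONVERGENCE THEOREM FOR GENERALIZED PROJECTIONS IN $\ell^p$ AND $L^p$

Claude

*Autonomous unpublished manuscript*

Mosco convergence of closed convex sets is known to imply pointwise weak convergence of their generalized projections. We determine the limit sets in $\ell^p$ for which the converse holds. For $p=2$ there are none. For $2<p<\infty$ they are exactly the unbounded sets. For $1<p<2$ they include every set not contained in a line, and a convexity test decides the rest. We also prove automatic strong convergence of resolvents of maximal monotone operators, and we give sufficient conditions in $L^p$ for $p\ne2$.

## 1. Introduction

Let $H$ be a Hilbert space with orthonormal basis $\{e_n\}$, and let $P_C$ be the metric projection onto a nonempty closed convex set $C$. If projections onto linear subspaces converge weakly at every point to another such projection, then they converge strongly, because $\|P_Cx\|^2=\langle P_Cx,x\rangle$. This is false for convex sets. For $C_n=e_{n+1}+\operatorname{span}\{e_1,\dots,e_n\}$ and $x=\sum_i\xi_ie_i$, we have

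$$P_{C_n}x=\sum_{i=1}^n\xi_ie_i+e_{n+1}.\tag{1.1}$$

This sequence converges weakly to $x=P_Hx$, although every $C_n$ has distance one from the origin. Formula (1.1) also gives the metric projection in $\ell^p$, so the same example works there.

In Banach spaces, Tsukada [14] related the convergence of metric projections to the convergence of sets in the sense of Mosco [10]. Ibaraki, Kimura, and Takahashi [4] did this for the generalized projection $\Pi_C$ of Alber [1]. In a smooth, strictly convex, reflexive space, they showed that Mosco convergence of $\{C_n\}$ to a nonempty set $C_0$ implies

$$\Pi_{C_n}x\rightharpoonup\Pi_{C_0}x\quad\text{for every }x.\tag{1.2}$$

Under further assumptions on the norm, they obtained a strong convergence theorem and its converse. Related results are due to Resmerita [11] for Bregman projections, and to Attouch [2] and Kimura [7] for resolvents. All the converses known to us assume strong convergence, or convergence of distances or minimum values.

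We ask whether (1.2) alone implies Mosco convergence, and we call $C_0$ *rigid* if it does. Example (1.1) suggests a negative answer, and indeed no set in $\ell^2$ is rigid. In $\ell^p$ with $p\neq2$, however, many sets are. For $p>2$, a set is rigid if and only if it is unbounded. For $1<p<2$, every set not contained in a line is rigid. The cause is the well-known failure of weak continuity of the normalized duality mapping (see [15]), which here forces the norms of the projections to converge.

Section 3 contains a necessary and sufficient condition for rigidity in $\ell^p$ and similar spaces. In Section 4 we prove the two assertions above, and show that for those sets the generalized projections $\Pi_{C_n}$ may be replaced by resolvents of arbitrary maximal monotone operators. Section 5 gives sufficient conditions in $L^p$, $p\ne2$; they cover the whole space and the positive cone. In Section 6 we show that $\ell^p$, $p\neq2$, remains rigid as a subset of itself under every equivalent uniformly convex and uniformly smooth norm.

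## 2. Preliminaries

Throughout, $1<p<\infty$, and **$E$ is a real, uniformly convex, and uniformly smooth Banach space**. Thus $E$ is reflexive and has the Kadec-Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The normalized duality mapping $J:E\to E^*$ is a homogeneous bijection, is uniformly continuous on bounded sets, and satisfies $\langle Jx-Jy,x-y\rangle\ge(\|x\|-\|y\|)^2$; see [13]. Put

$$V(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2.$$

For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the unique minimizer of $V(x,\cdot)$ on $C$. It is characterized among the points of $C$ by

$$\langle Jx-J\Pi_Cx,\Pi_Cx-y\rangle\ge0\quad\forall y\in C.\tag{2.1}$$

We write $C_0=\operatorname{M-lim}_nC_n$ if each point of $C_0$ is a strong limit of points $x_n\in C_n$, and each weak limit of points $x_{n_i}\in C_{n_i}$, $n_1<n_2<\cdots$, belongs to $C_0$.

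**Proposition 2.1** ([4, Theorems 4.1 and 4.2]). *Let $C_0,C_1,\dots$ be nonempty closed convex subsets of $E$. Then $C_0=\operatorname{M-lim}_nC_n$ if and only if $\Pi_{C_n}x\to\Pi_{C_0}x$ for every $x\in E$.*

For a maximal monotone operator $A:E\rightrightarrows E^*$, the *resolvent* $T=(J+A)^{-1}J$ is single-valued and defined on all of $E$ [12]. Since $Jx-JTx\in ATx$, monotonicity gives the known inequality (see [8])

$$\langle JTx-JTy,Tx-Ty\rangle\le\langle Jx-Jy,Tx-Ty\rangle.\tag{2.2}$$

By (2.1), $\Pi_C$ is the resolvent of the normal cone operator of $C$.

**Definition 2.2.** A nonempty closed convex set $C_0\subset E$ is *rigid* if every sequence of nonempty closed convex sets satisfying (1.2) is Mosco convergent to $C_0$. It is *resolvent rigid* if, for resolvents $T_n$ of arbitrary maximal monotone operators, the condition

$$T_nx\rightharpoonup\Pi_{C_0}x\quad\forall x\in E\tag{2.3}$$

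implies $T_nx\to\Pi_{C_0}x$ for all $x\in E$.

By Proposition 2.1, a resolvent rigid set is rigid. Condition (2.3) is the conclusion of [4, Theorem 5.2], with the parameters $\lambda_n$ absorbed into the operators.

We use the following notation whenever (2.3) holds. Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for the limit in $n$ along it. A bounded real sequence converges to $c$ if its $\operatorname{Lim}$ is $c$ for every such ultrafilter. For $y\in C_0$ we have $T_ny\rightharpoonup y$, and we put

$$\rho(y)=\operatorname{Lim}\|T_ny\|,\qquad\delta(y)=\rho(y)^2-\|y\|^2\ge0,\qquad Z=\{y\in C_0:\delta(y)=0\}.$$

**Lemma 2.3.** *Suppose that (2.3) holds.*

(i) *For $y,z\in C_0$,*

$$\rho(y)^2+\rho(z)^2-\operatorname{Lim}\langle JT_ny,T_nz\rangle-\operatorname{Lim}\langle JT_nz,T_ny\rangle\le\langle Jy-Jz,y-z\rangle.\tag{2.4}$$

(ii) *The function $\rho$ is continuous, $Z$ is closed, and $\rho(y)-\|y\|$ is bounded on $C_0$.*

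(iii) *If $Z=C_0$ for every free ultrafilter, then $T_nx\to\Pi_{C_0}x$ for all $x\in E$.*

*Proof.* Taking $\operatorname{Lim}$ in (2.2) gives (i). Hence

$$(\rho(y)-\rho(z))^2\le(\|y\|+\|z\|)\|y-z\|\le(\|y\|+\|z\|)^2,$$

which gives (ii). For (iii), let $y=\Pi_{C_0}x$. By assumption $\|T_ny\|\to\|y\|$, and by (2.2),

$$(\|T_nx\|-\|T_ny\|)^2\le\langle Jx-Jy,T_nx-T_ny\rangle\to0.$$

Thus $\|T_nx\|\to\|y\|$, and the Kadec-Klee property applies. □

The next lemma, needed in Sections 5 and 6, concerns distant points of $C_0$.

**Lemma 2.4.** *Suppose that (2.3) holds. Let $w_k\in C_0$ satisfy $\|w_k\|\to\infty$, and put $f_k=w_k/\|w_k\|$ and $f_{n,k}=T_nw_k/\|w_k\|$. Then*

$$\lim_{k\to\infty}\operatorname{Lim}\|f_{n,k}-f_k\|=0.\tag{2.5}$$

*Moreover, for each bounded sequence $\{z_k\}$ in $C_0$,*

$$\liminf_{k\to\infty}\operatorname{Lim}\langle JT_nz_k-Jz_k,f_k\rangle\ge0.\tag{2.6}$$

*Proof.* Since $f_{n,k}\rightharpoonup f_k$ as $n\to\infty$, we have $\operatorname{Lim}\|f_{n,k}+f_k\|\ge2$. By Lemma 2.3(ii), $\operatorname{Lim}\|f_{n,k}\|\to1$ as $k\to\infty$. Uniform convexity yields (2.5), and hence also $\operatorname{Lim}\|Jf_{n,k}-Jf_k\|\to0$.

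Apply (2.4) to $z_k$ and $w_k$, use $\delta\ge0$, and divide by $\|w_k\|$. We get

$$\operatorname{Lim}\langle JT_nz_k,f_{n,k}\rangle+\operatorname{Lim}\langle Jf_{n,k},T_nz_k\rangle\ge\langle Jz_k,f_k\rangle+\langle Jf_k,z_k\rangle.$$

Since $\{\rho(z_k)\}$ is bounded, replacing $f_{n,k}$ by $f_k$ changes the left side by a quantity tending to $0$. As $\operatorname{Lim}\langle Jf_k,T_nz_k\rangle=\langle Jf_k,z_k\rangle$, we obtain (2.6). □

## 3. A criterion for a sequence of generalized projections

We begin by showing that, for generalized projections, the failure of strong convergence is measured by one number. The proof is the usual subdivision argument for recovering a convex function from its subgradients.

**Lemma 3.1.** *Suppose that (2.3) holds with $T_n=\Pi_{C_n}$. Then $\delta$ is constant on $C_0$.*

*Proof.* Let $y,z\in C_0$. Taking $\operatorname{Lim}$ in $V(y,T_ny)\le V(y,T_nz)$, we get $\delta(y)\le\delta(z)+V(y,z)$. Therefore

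$$|\delta(y)-\delta(z)|\le V(y,z)+V(z,y)=2\langle Jz-Jy,z-y\rangle.$$

Divide $[y,z]$ into $N$ equal parts and add the corresponding inequalities. The right sides telescope to $2N^{-1}\langle Jz-Jy,z-y\rangle$, which tends to $0$. □

For $1<q<\infty$ and $\kappa>0$, define

$$h_{q,\kappa}(y)=\bigl((\|y\|^2+\kappa)^{q/2}-\|y\|^q\bigr)^{1/q}=\sqrt\kappa\,\psi_q\bigl(\|y\|/\sqrt\kappa\bigr),\tag{3.1}$$

where $\psi_q(r)=((1+r^2)^{q/2}-r^q)^{1/q}$. All our examples of nonrigid sets come from the following construction.

**Proposition 3.2.** *Let $C_0$ be a separable nonempty closed convex subset of $E$. Suppose that there are unit vectors $e_k\rightharpoonup0$ such that*

$$\|y+te_k\|^q\to\|y\|^q+t^q\quad\forall y\in C_0,\ t\ge0.\tag{3.2}$$

*If $h_{q,\kappa}$ is convex on $C_0$ for some $\kappa>0$, then $C_0$ is not rigid. Such a $\kappa$ exists if $q=2$, or if $q>2$ and $C_0$ is bounded.*

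*Proof.* Write $h=h_{q,\kappa}$. Let $\{y_i\}$ be dense in $C_0$, and put

$$K_n=\operatorname{co}\{y_1,\dots,y_n\},\qquad D_n=\{(y,t):y\in K_n,\ h(y)\le t\le\max\nolimits_{K_n}h\}.$$

Each $D_n$ is compact and convex. By equicontinuity, the convergence in (3.2) is uniform on $D_n$. Hence $\{e_k\}$ has a subsequence $\{u_n\}$ such that

$$\bigl|\|y+tu_n\|^2-(\|y\|^q+t^q)^{2/q}\bigr|\le1/n\quad\forall(y,t)\in D_n.\tag{3.3}$$

Let $C_n=\{y+tu_n:(y,t)\in D_n\}$. Notice that $(\|y\|^q+t^q)^{2/q}\ge\|y\|^2+\kappa$ on $D_n$, with equality when $t=h(y)$.

Fix $x\in E$. Put $x_0=\Pi_{C_0}x$ and $x_n=\Pi_{C_n}x=v_n+t_nu_n$, where $(v_n,t_n)\in D_n$. Comparing $x_n$ with $y_i+h(y_i)u_n$, we get $\limsup_nV(x,x_n)\le V(x,y_i)+\kappa$ for every $i$. Thus

$$\limsup_{n\to\infty}V(x,x_n)\le V(x,x_0)+\kappa.$$

In particular $\{x_n\}$ is bounded, and by (3.3) so are $\{v_n\}$ and $\{t_n\}$. On the other hand,

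$$V(x,x_n)\ge V(x,v_n)+\kappa-1/n-2t_n\langle Jx,u_n\rangle.$$

Therefore $\{v_n\}$ is a minimizing sequence for $V(x,\cdot)$ on $C_0$. By weak lower semicontinuity and uniqueness of the minimizer, $v_n\rightharpoonup x_0$. Hence $x_n\rightharpoonup x_0$, and (1.2) holds. However, (3.3) gives $\liminf_n\|x_n\|^2\ge\|x_0\|^2+\kappa$. By Proposition 2.1, $\{C_n\}$ is not Mosco convergent to $C_0$.

For the last assertion, $h_{2,\kappa}$ is constant. If $q>2$, then $\psi_q$ is of class $C^2$ on $[0,\infty)$, with $\psi_q'(0)=0$ and $\psi_q''(0)=1$. So it is convex and nondecreasing near $0$. By (3.1), $h_{q,\kappa}$ is convex on a given ball once $\kappa$ is large. □

Let $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$; this is the derivative of $\|x\|^p/p$. We say that $E$ satisfies $(W_p)$ if $J_p$ is weakly sequentially continuous, a condition going back to Browder [3]. Every closed subspace of $\ell^p$ satisfies $(W_p)$, and every Hilbert space satisfies $(W_2)$. Under $(W_p)$, for $u_n\rightharpoonup0$ and $y\in E$, we have the known identity (see [6, 9])

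$$\|y+u_n\|^p-\|u_n\|^p=p\int_0^1\langle J_p(ty+u_n),y\rangle\,dt\longrightarrow\|y\|^p.\tag{3.4}$$

Consequently, if (2.3) also holds, then for $y\in C_0$,

$$a(y):=\operatorname{Lim}\|T_ny-y\|=(\rho(y)^p-\|y\|^p)^{1/p}.\tag{3.5}$$

**Theorem 3.3.** *Let $E$ be separable and infinite-dimensional and satisfy $(W_p)$. A nonempty closed convex set $C_0\subset E$ is rigid if and only if there is no $\kappa>0$ for which $h_{p,\kappa}$ is convex on $C_0$.*

*Proof.* The space $E$ contains a weakly null sequence of unit vectors, and by (3.4) it satisfies (3.2) with $q=p$. So, by Proposition 3.2, convexity of some $h_{p,\kappa}$ excludes rigidity.

Conversely, suppose that $\{C_n\}$ satisfies (1.2) but is not Mosco convergent to $C_0$, and let $T_n=\Pi_{C_n}$. By Proposition 2.1 and Lemma 2.3(iii), we can choose the ultrafilter so that $Z\ne C_0$. By Lemma 3.1, $\delta$ is a constant $\kappa>0$. Thus $a=h_{p,\kappa}$ on $C_0$ by (3.5).

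Let $y,z\in C_0$, $0\le\lambda\le1$, and $w=(1-\lambda)y+\lambda z$. The points $c_n=(1-\lambda)T_ny+\lambda T_nz$ belong to $C_n$ and converge weakly to $w$. From $V(w,T_nw)\le V(w,c_n)$ we get $\rho(w)\le\operatorname{Lim}\|c_n\|$. Using (3.4), we conclude that

$$a(w)\le\operatorname{Lim}\|c_n-w\|\le(1-\lambda)a(y)+\lambda a(z).$$

Hence $h_{p,\kappa}$ is convex on $C_0$. □

## 4. Convergence of resolvents in $\ell^p$

We now turn to general maximal monotone operators. Lemma 3.1 is no longer available, and we work with (2.4) and the following estimate.

**Lemma 4.1.** *Let $E$ satisfy $(W_p)$, and suppose that (2.3) holds. If $y,z\in C_0$ and $\rho(y)>0$, then*

$$\operatorname{Lim}\langle JT_ny,T_nz\rangle\le\rho(y)^{2-p}\bigl(\langle J_py,z\rangle+a(y)^{p-1}a(z)\bigr).\tag{4.1}$$

*Proof.* Put $u_n=T_ny-y$ and $v_n=T_nz-z$. For $t>0$, convexity gives

$$pt\langle J_pT_ny,v_n\rangle\le\|y+u_n+tv_n\|^p-\|y+u_n\|^p.$$

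By (3.4), the $\operatorname{Lim}$ of the right side is at most $(a(y)+ta(z))^p-a(y)^p$. Dividing by $pt$ and letting $t\to0$, we get $\operatorname{Lim}\langle J_pT_ny,v_n\rangle\le a(y)^{p-1}a(z)$. Also, $\langle J_pT_ny,z\rangle\to\langle J_py,z\rangle$ by $(W_p)$. Adding these and multiplying by $\rho(y)^{2-p}$ gives (4.1). □

**Theorem 4.2.** *Let $E$ satisfy $(W_p)$ with $p<2$. Then every closed convex subset $C_0$ of $E$ which is not contained in a line is resolvent rigid.*

*Proof.* Suppose that (2.3) holds. We first show that any two distinct points $y,z\in C_0$ with the same norm $r$ belong to $Z$. Put $R=\rho(y)$ and $S=\rho(z)$, so that $R,S\ge r>0$. By strict convexity, the numbers

$$\alpha=r^p-\langle J_py,z\rangle,\qquad\beta=r^p-\langle J_pz,y\rangle$$

are positive. By Hölder's inequality and (3.5), $r^p+a(y)^{p-1}a(z)\le R^{p-1}S$. Hence (4.1) gives

$$\operatorname{Lim}\langle JT_ny,T_nz\rangle\le RS-R^{2-p}\alpha,$$

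and likewise $\operatorname{Lim}\langle JT_nz,T_ny\rangle\le RS-S^{2-p}\beta$. Since $\langle Jy-Jz,y-z\rangle=r^{2-p}(\alpha+\beta)$, inequality (2.4) yields

$$(R-S)^2+R^{2-p}\alpha+S^{2-p}\beta\le r^{2-p}(\alpha+\beta).$$

As $p<2$, this forces $R=S=r$.

Every point of $C_0$ lies in a nondegenerate closed triangle $\Delta\subset C_0$. Let $F$ be the affine plane containing $\Delta$, and let $y$ be a relative interior point of $\Delta$ other than the point of least norm in $F$. The set $\{z\in F:\|z\|=\|y\|\}$ is the boundary of a planar convex body, so it has no isolated points. It therefore contains another point of $\Delta$, and $y\in Z$. Such points $y$ are dense in $\Delta$, and $Z$ is closed. Thus $Z=C_0$, and Lemma 2.3(iii) applies. □

**Theorem 4.3.** *Let $E$ satisfy $(W_p)$ with $p>2$. Then every unbounded closed convex subset $C_0$ of $E$ is resolvent rigid.*

*Proof.* Suppose that (2.3) holds. For $y\in C_0$, put $\eta(y)=1-(\|y\|/\rho(y))^{p-2}\in[0,1]$, with $\eta(y)=0$ if $\rho(y)=0$. Since $a(y)\le\rho(y)$, Lemma 4.1 gives

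$$\operatorname{Lim}\langle JT_ny,T_nz\rangle\le(1-\eta(y))\langle Jy,z\rangle+a(y)a(z).$$

This also holds when $\rho(y)=0$, for then both sides vanish. Substituting in (2.4), we obtain

$$\delta(y)+\delta(z)+\eta(y)\langle Jy,z\rangle+\eta(z)\langle Jz,y\rangle\le2a(y)a(z)\quad\forall y,z\in C_0.\tag{4.2}$$

We claim that $z_0=\Pi_{C_0}0$ belongs to $Z$. Take $w_k\in C_0$ with $\|w_k\|\to\infty$, and put

$$L=2\|z_0\|+1,\qquad d_k=\frac{w_k-z_0}{\|w_k-z_0\|},\qquad y_k=z_0+Ld_k.$$

For large $k$ we have $y_k\in C_0$. The sequence $\{y_k\}$ is bounded and $\|y_k\|\ge\|z_0\|+1$. Hence

$$L\langle Jy_k,d_k\rangle=\langle Jy_k,y_k-z_0\rangle\ge\|y_k\|(\|y_k\|-\|z_0\|)\ge1,$$

and so $\liminf_k\langle Jy_k,w_k\rangle/\|w_k\|\ge1/L$.

By Lemma 2.3(ii), $\{a(y_k)\}$ is bounded and $\rho(w_k)/\|w_k\|\to1$. Thus $\eta(w_k)\to0$ and $a(w_k)/\|w_k\|\to0$. Applying (4.2) to $y_k$ and $w_k$, we get

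$$\eta(y_k)\frac{\langle Jy_k,w_k\rangle}{\|w_k\|}\le\eta(w_k)\|y_k\|+2a(y_k)\frac{a(w_k)}{\|w_k\|}\longrightarrow0.$$

It follows that $\eta(y_k)\to0$, and hence $a(y_k)\to0$. By (2.1), $\langle Jz_0,y_k\rangle\ge0$. Applying (4.2) to $y_k$ and $z_0$, we now get

$$\delta(z_0)\le\eta(y_k)\|y_k\|\|z_0\|+2a(y_k)a(z_0)\longrightarrow0.$$

This proves the claim.

Next let $z\in Z$, so that $a(z)=\eta(z)=0$. By (4.2), $Z$ contains every $y\in C_0$ with $\langle Jy,z\rangle\ge0$. These points form a neighborhood of $z$ in $C_0$: this is trivial if $z=0$, and follows from the continuity of $J$ otherwise. Thus $Z$ is nonempty, open, and closed in the connected set $C_0$. Hence $Z=C_0$, and Lemma 2.3(iii) applies. □

Combining these theorems with Proposition 3.2 and (3.4), we arrive at our main result.

**Theorem 4.4.** *Let $E$ be separable and infinite-dimensional and satisfy $(W_p)$; for example, let $E=\ell^p$. Let $C_0$ be a nonempty closed convex subset of $E$.*

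(i) *If $p<2$ and $C_0$ is not contained in a line, then $C_0$ is resolvent rigid, and hence rigid.*

(ii) *If $p=2$, then $C_0$ is not rigid.*

(iii) *If $p>2$, then the following are equivalent: $C_0$ is rigid; $C_0$ is resolvent rigid; $C_0$ is unbounded.*

For $p<2$, rigidity of a subset of a line is decided by Theorem 3.3, and both answers occur. The function $\psi_p$ is strictly decreasing. So, if the point of least norm in a one-dimensional set $C_0$ is not an endpoint, then $h_{p,\kappa}$ has a strict maximum there, and $C_0$ is rigid. In particular, every full line is rigid.

Singletons are not rigid, and neither is a ray $\{te:t\ge1\}$ with $e\ne0$. Indeed, $\psi_p(r)=r^{1-2/p}\phi(r^{-2})$ with $\phi$ analytic and positive near $0$. Hence $\psi_p''(r)>0$ for large $r$, and $h_{p,\kappa}$ is convex on the ray for small $\kappa$. We have not classified the *resolvent* rigid subsets of a line for $p<2$.

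## 5. Convergence of resolvents in $L^p$

The space $L^p[0,1]$, $p\ne2$, does not satisfy $(W_p)$, and Theorem 4.4 does not carry over to it. Indeed, the closed span $G$ of a sequence of independent standard Gaussian variables is isometric to $\ell^2$. By Proposition 3.2 with $q=2$, no nonempty closed convex subset of $G$ is rigid in $L^p[0,1]$. Rigidity is restored if the set contains functions that concentrate on disjoint sets.

**Theorem 5.1.** *Let $E$ be a closed subspace of a real space $L^p(\mu)$. A closed convex set $C_0\subset E$ is resolvent rigid in each of the following cases:*

(i) *$p<2$, and $C_0$ contains a norm bounded sequence which converges almost everywhere but not in norm;*

(ii) *$p>2$, and $C_0$ contains a sequence $\{w_k\}$ such that $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to0$ almost everywhere.*

*Proof.* Suppose that (2.3) holds. Recall that $\langle Jx,y\rangle=\|x\|^{2-p}\int|x|^{p-2}xy\,d\mu$ for $x\neq0$.

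We first observe that, for $y$ in a dense subset of $C_0$, there are $t_0>0$ and unit vectors $d_k$ such that

$$d_k\to0\ \text{a.e.},\qquad y+td_k\in C_0\quad(0\le t\le t_0,\ k\in\mathbb N).\tag{5.1}$$

In case (i), let $v_k\to v$ almost everywhere be the given sequence. Then $v_k\rightharpoonup v$, so $v\in C_0$, and we may assume that $\|v_k-v\|\ge c>0$. Take $d_k=(v_k-v)/\|v_k-v\|$. Then (5.1) holds with $t_0=\lambda c$ for every $y=(1-\lambda)y'+\lambda v$, where $y'\in C_0$ and $0<\lambda\le1$. In case (ii), take any $y\in C_0$, $t_0=1$, and $d_k=(w_k-y)/\|w_k-y\|$, omitting finitely many terms.

Since $Z$ is closed and $C_0$ has no isolated points, it suffices to prove $y\in Z$ for each $y\ne0$ satisfying (5.1). Put $r=\|y\|$ and $R=\rho(y)$.

We use the standard disjointification argument (cf. [5]). By dominated convergence, after passing to a subsequence, $\|\min(|d_j|,|d_k|)\|\le2^{-j-k}$ for $j\ne k$. The sets $B_k=\{|d_k|>|d_j|\text{ for all }j\ne k\}$ are pairwise disjoint, and $\|d_k1_{B_k^c}\|\le2^{-k}$. Disjointness gives $\|y1_{B_k}\|\to0$. It also gives

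$$\varepsilon_k:=\operatorname{Lim}\|(T_ny)1_{B_k}\|\to0,$$

because $\sum_k\varepsilon_k^p\le R^p$.

Fix $0<t\le t_0$, and put $z_k=y+td_k$ and $s=(r^p+t^p)^{1/p}$. The norm distance from $z_k$ to $y1_{B_k^c}+td_k1_{B_k}$ tends to $0$. Therefore

$$\|z_k\|\to s,\qquad\langle Jz_k,d_k\rangle\to s^{2-p}t^{p-1},\qquad\langle Jy-Jz_k,y-z_k\rangle\to s^{2-p}t^p.\tag{5.2}$$

Put $S_k=\rho(z_k)$ and $b_k=\operatorname{Lim}\|(T_nz_k)1_{B_k}\|$. These sequences are bounded. Along a subsequence depending on $t$, we have $S_k\to S\ge s$ and $b_k\to b\le S$. Let $\theta=(1-(b/S)^p)^{1/p}$. Hölder's inequality, applied on $B_k$ and on $B_k^c$, gives

$$\begin{aligned}\operatorname{Lim}\langle JT_ny,T_nz_k\rangle&\le R^{2-p}\bigl(\varepsilon_k^{p-1}b_k+R^{p-1}(S_k^p-b_k^p)^{1/p}\bigr)\longrightarrow RS\theta,\\ \operatorname{Lim}\langle JT_nz_k,T_ny\rangle&\le S_k^{2-p}\bigl(b_k^{p-1}\varepsilon_k+(S_k^p-b_k^p)^{(p-1)/p}R\bigr)\longrightarrow RS\theta^{p-1}.\end{aligned}$$

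Since $(1-\theta)(1-\theta^{p-1})\ge0$, we have $\theta+\theta^{p-1}\le2-(b/S)^p$. Thus (2.4) and (5.2) imply

$$(R-S)^2+RS^{1-p}b^p\le s^{2-p}t^p.$$

As $t\to0$, we have $s\to r$. Hence $S\to R$ and

$$\limsup_{t\to0}\,(b/t)^p\le(R/r)^{p-2}.\tag{5.3}$$

In case (i), the weak convergence $T_nz_k\rightharpoonup z_k$ gives $b_k\ge\|z_k1_{B_k}\|\to t$. So $b\ge t$, and (5.3) yields $(R/r)^{p-2}\ge1$. Since $p<2$ and $R\ge r$, we get $R=r$.

In case (ii), $d_k-w_k/\|w_k\|\to0$ in norm. By (2.6) and (5.2),

$$\liminf_{k\to\infty}\operatorname{Lim}\langle JT_nz_k,d_k\rangle\ge s^{2-p}t^{p-1}.$$

By Hölder's inequality, $\operatorname{Lim}\langle JT_nz_k,d_k\rangle\le S_k^{2-p}b_k^{p-1}+S_k\|d_k1_{B_k^c}\|$. Hence $(b/t)^{p-1}\ge(S/s)^{p-2}$. Letting $t\to0$ and using (5.3), we obtain

$$(R/r)^{(p-2)p/(p-1)}\le(R/r)^{p-2}.$$

Since $p>2$ and $R\ge r$, we again get $R=r$.

Thus $Z=C_0$ in both cases, and Lemma 2.3(iii) completes the proof. □

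**Corollary 5.2.** *Let $E=L^p(\mu)$ be separable and infinite-dimensional, with $p\ne2$. Then $E$, its closed half-spaces, its closed affine subspaces of finite codimension, and the sets $\{f:f\ge g\}$, $g\in E$, are resolvent rigid. If $p<2$, so is every closed convex set with nonempty interior. If $p>2$, no bounded closed convex set is rigid.*

*Proof.* The space $E$ contains disjointly supported unit vectors $e_k\ge0$. A closed subspace of codimension $m$ contains a normalized linear combination of any $m+1$ of them. So each set in the first assertion contains a family of rays $v+[0,\infty)d_k$ with disjointly supported unit vectors $d_k$. Apply Theorem 5.1 to $v+d_k$ or to $v+kd_k$. If $v$ is an interior point, apply it to $v+ce_k$ for small $c>0$. Finally, $\{e_k\}$ is weakly null and satisfies (3.2) with $q=p$, so the last assertion follows from Proposition 3.2. □

## 6. Rigidity under equivalent norms

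In this section we take $C_0=E$ and assume nothing beyond uniform convexity and uniform smoothness. A failure of rigidity then forces lower quadratic estimates in both $E$ and $E^*$.

**Theorem 6.1.** *Suppose that $E$ is not rigid as a subset of itself. Then there are unit vectors $u_n$ such that $u_n\rightharpoonup0$, $Ju_n\rightharpoonup0$, and, for all $x\in E$ and $x^*\in E^*$,*

$$\liminf_{n\to\infty}\|x+u_n\|^2\ge\|x\|^2+1,\qquad\liminf_{n\to\infty}\|x^*+Ju_n\|^2\ge\|x^*\|^2+1.\tag{6.1}$$

*Proof.* Let $T_n=\Pi_{C_n}$ satisfy $T_nx\rightharpoonup x$ for all $x$, where $\{C_n\}$ is not Mosco convergent to $E$. Put $u_n=T_n0$. By Proposition 2.1 and Lemmas 2.3(iii) and 3.1, $\|u_n\|$ does not tend to $0$. Passing to a subsequence and multiplying the sets by a positive constant, we may assume that $\|u_n\|\to1$. Lemma 3.1, applied with every free ultrafilter, then gives

$$\|T_nx\|^2\to\|x\|^2+1\quad\forall x\in E.$$

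For $x\ne0$ and $k\in\mathbb N$, the point $(1-1/k)u_n+T_n(kx)/k$ belongs to $C_n$. Using (2.5) with $w_k=kx$, we get $\operatorname{Lim}\operatorname{dist}(x+u_n,C_n)=0$ for every free ultrafilter. Hence

$$\operatorname{dist}(x+u_n,C_n)\to0\quad\forall x\in E.\tag{6.2}$$

It follows that $\liminf_nV(x,x+u_n)\ge\lim_nV(x,T_nx)=1$. Since $u_n\rightharpoonup0$, this is the first inequality in (6.1).

By (2.1), $\langle Ju_n,c-u_n\rangle\ge0$ for $c\in C_n$. Together with (6.2), this gives $\liminf_n\langle Ju_n,x\rangle\ge0$ for all $x$, so $Ju_n\rightharpoonup0$. Taking $c=T_nx$, we also get

$$\|Jx+Ju_n\|\,\|T_nx\|\ge\langle Jx,T_nx\rangle+\|u_n\|^2\longrightarrow\|x\|^2+1.$$

As $J$ is onto, this proves the second inequality. Normalizing $u_n$ does not affect these conclusions. □

**Corollary 6.2.** *If $E$ is isomorphic to $\ell^p$ with $p\ne2$, then $E$ is rigid as a subset of itself.*

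*Proof.* Suppose not, and take $\{u_n\}$ as in Theorem 6.1. Let $|\cdot|$ be the equivalent $\ell^p$ norm, and let $M=\sup_n|u_n|$. By (6.1) and (3.4), we can choose $n_1<n_2<\cdots$ inductively so that $\sigma_m=u_{n_1}+\dots+u_{n_m}$ satisfies

$$\|\sigma_m\|^2\ge m/2,\qquad|\sigma_m|^p\le2M^pm.$$

Equivalence of the norms gives $p\le2$. The same argument for $\{Ju_n\}$ in $E^*$ gives $p/(p-1)\le2$. Hence $p=2$, a contradiction. □

The corresponding statement for $L^p[0,1]$ is false. This space contains a complemented copy of $\ell^2$, so it is isomorphic to $L^p[0,1]\oplus_2\ell^2$. By Proposition 3.2 with $q=2$, no nonempty closed convex subset of the latter space is rigid.
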